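# Sharp Error Bounds for the Functional Equations of Undiscounted Dynamic Programming with Randomly Perturbed Rewards

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the constant-gain optimality equation of a Markov renewal program or zero-sum stochastic game with $N$ states. The reward rates of the states receive independent perturbations with unimodal densities bounded by $\varphi$. We prove that, outside an event of probability $36ND\varphi/\lambda$, any two vectors of span at most $D$ differ in span by at most $\lambda$ times the sum of their residuals. No recurrence or mixing assumption is made, and for $D\varphi\ge2$ the bound is optimal up to a constant factor.

It follows that, with high probability, a solution of span at most $D$, if there is one, is unique up to a constant and can be computed at a geometric rate on a time scale polynomial in $N$ and $D\varphi$. Turn-based stochastic games with such a solution are then solved exactly in polynomially many arithmetic operations.

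We also treat a single decision maker with time-dependent data and fresh perturbations of Fisher information at most $\sigma^{-2}$. Suppose that the spans return to order $D$ within $L$ epochs. Then the expected influence of the terminal reward decays geometrically on the time scale $L+ND^2/\sigma^2$. The order $ND^2/\sigma^2$ is optimal for small noise, and this second result fails for games.

KEY WORDS & PHRASES: *functional equations, relative values, error bounds, value iteration, stochastic games, smoothed analysis*

## I. INTRODUCTION

Our subject is the system of $N\ge2$ functional equations

$$g+v_i=\xi_i+(Tv)_i,\qquad i=1,\dots,N, \tag{1.1}$$

for a scalar $g$ and a vector $v$. The vector $\xi$ perturbs the rewards. The map $T:\mathbb R^N\to\mathbb R^N$ is *topical*, which means that

$$x\le y\ \Rightarrow\ Tx\le Ty,\qquad T(x+a\mathbf 1)=Tx+a\mathbf 1\quad(a\in\mathbb R). \tag{1.2}$$

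A Markov decision process gives the convex topical map

$$(Tx)_i=\max_{k\in K(i)}\Big[q_i^k+\sum_jP_{ij}^kx_j\Big]. \tag{1.3}$$

A Markov renewal program, with the time unit chosen so that all mean holding times satisfy $\tau_i^k\ge1$, gives

$$(Tx)_i=x_i+\max_{k\in K(i)}\Big[q_i^k+\sum_jP_{ij}^kx_j-x_i\Big]\Big/\tau_i^k$$

(cf. SCHWEITZER [20]). Here $\xi_i$ perturbs the reward per unit time. The Shapley operator of a zero-sum stochastic game, with alternating or simultaneous moves, is also topical, but in general not convex.

Let $V$ be the set of all $v$ that solve (1.1) for some $g$. For Markov renewal programs, SCHWEITZER & FEDERGRUEN [21] proved that $V$ has $n^*$ degrees of freedom, one for each subchain of a suitable randomized maximal-gain policy. AKIAN & GAUBERT [2] extended the theory to convex topical maps. Since $g$ is a scalar, $n^*>1$ requires a tie between the gain rates of different subchains. Accordingly, uniqueness up to a constant is generic. This is known for ergodic games as well (cf. AKIAN, GAUBERT & HOCHART [3], HOCHART [12]).

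Uniqueness alone says little about computation. Write $\operatorname{sp}x=\max_ix_i-\min_ix_i$, and define the *residual*

$$r(x)=\operatorname{sp}(\xi+Tx-x).$$

When a tie is barely broken, the degrees of freedom of [21] survive as a large set of vectors with tiny residuals. Thus the geometric rate of value iteration obtained in [22] may be arbitrarily poor, while bounds that use only the span of a solution are polynomial in the inverse accuracy (cf. [5]). Our purpose is to determine how completely a random perturbation removes these approximate degrees of freedom.

Let the $\xi_i$ be independent, with unimodal densities bounded by $\varphi$. We show that for every topical $T$, outside an event of probability $36ND\varphi/\lambda$,

$$\operatorname{sp}(x-x')\le\lambda\,[r(x)+r(x')]\qquad\text{for all }x,x'\text{ of span at most }D. \tag{1.4}$$

For $D\varphi\ge2$, a deterministic decision process attains this probability up to a constant factor.

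Suppose that (1.1) has a solution of span at most $D$. Then, outside an event of probability $\varepsilon$, each further binary digit of it costs $O(1+ND\varphi/\varepsilon)$ evaluations of $T$. For turn-based stochastic games we obtain exactly optimal strategies. This is a smoothed polynomial bound in the sense of BEIER & VÖCKING [7], with $D$ as a parameter and with real arithmetic.

The closest results concern *deterministic* games. Smoothed polynomial algorithms for these are due to LOFF & SKOMRA [15, 16] and ASADI, CHATTERJEE & LUO [6]. BOROS et al. [8] studied games with a bounded number of chance states, and CHRIST & YANNAKAKIS [9] showed that policy iteration can remain slow on perturbed Markov decision processes. In the worst case, a quasipolynomial algorithm for turn-based stochastic games is announced in [19]. We allow arbitrary transition laws, and in (1.4) arbitrary action sets and simultaneous moves. We do not treat gain rates that depend on the initial state, so our results do not contain those of [16].

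Our second subject is the recursion $v_t=\xi_t+T_tv_{t+1}$, with convex topical maps $T_t$ and perturbations drawn afresh at every epoch. Geometric forgetting of the terminal reward is usually derived from discounting or from overlap conditions on the transition laws of all policies (cf. HOPP, BEAN & SMITH [13], ALDEN & SMITH [4], ZHANG, NAKAHIRA & QU [24]). For random max-plus matrices it follows from the memory loss property of MAIRESSE [17], which MERLET [18] proved to be generic. For noise of finite Fisher information we need only a drift condition on the spans, and we determine the order of the rate.

Several ideas are borrowed. Integrating a monotone function along one coordinate of the noise goes back to WEGNER [23], and related isolation arguments appear in [7, 15]. We apply this device to Kemeny's constant [14], and then pass from derivatives to (1.4) by a maximal inequality in which the gain rate is the variable. In section V, the comparison of bounded boundary effects with the fluctuations of the noise is in the spirit of AIZENMAN & WEHR [1].

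Section II contains notation and a regularization of (1.1). The error bound is proved in section III and applied to iterative methods in section IV. Section V deals with time-dependent data, and section VI shows the limits of the result obtained there.

## II. NOTATIONS AND PRELIMINARIES

We write $\|x\|$ for the maximum norm, $\bar x$ for the mean of the components of $x$, $|B|$ for Lebesgue measure, and $\partial_j$ for $\partial/\partial\xi_j$. A topical map is nonexpansive for both $\|\cdot\|$ and $\operatorname{sp}$. The span is a norm on $\mathbb R^N/\mathbb R\mathbf 1$, and $V$ corresponds to the fixed points of $\xi+T$ in that space.

Put $F=T-I$. By (1.2),

$$x-y\text{ is maximal at }i\quad\Longrightarrow\quad(Fx)_i\le(Fy)_i. \tag{2.1}$$

Let $(g,v)$ solve (1.1). Applying (2.1) at a maximum and at a minimum of $x-v$ shows that $g$ lies between the smallest and the largest component of $\xi+Fx$. Hence

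$$|\xi_i+(Fx)_i-g|\le r(x)\qquad\text{for all }i,x. \tag{2.2}$$

In sections III and IV we assume property U.

**U:** The $\xi_i$ are independent. Each has a density $f\le\varphi$ whose level sets $\{f>u\}$ are intervals.

Normal and uniform perturbations are included, and the $\xi_i$ need not have the same law.

We now regularize (1.1). Fix $D>0$, $c\ge0$ and $0<\eta\le1$. The map

$$(Sx)_i=\max\{x_i,\ \max_jx_j-D\}$$

is topical and fixes every vector of span at most $D$. Convolve the Lipschitz map $F+c(S-I)$ with a smooth probability density. Take its support so small that the result $\hat F$ differs from $F+c(S-I)$ by at most $\eta^2$ everywhere. Put $\tilde Fx=\hat Fx+\eta(\bar x\mathbf 1-x)$ and consider

$$\xi+\tilde F\tilde v=\tilde g\mathbf 1,\qquad\tilde v_1=0. \tag{2.3}$$

Note that

$$\|\tilde Fx-Fx\|\le\eta(1+D)\qquad\text{if }\operatorname{sp}x\le D. \tag{2.4}$$

**LEMMA 2.1.** *(The Regularized Equation).*

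(a) *$\tilde F$ satisfies (2.1). For every $\xi$, (2.3) has exactly one solution $(\tilde g,\tilde v)$, and it is smooth in $\xi$. The Jacobian $Q$ of $\tilde F$ at $\tilde v$ generates an irreducible continuous-time Markov chain with exit rates at most $1+c+\eta$.*

(b) *Let $(\pi_j)$ be the equilibrium distribution of $Q$, and $m_{ij}$ the mean passage time from $i$ to $j$, with $m_{jj}=0$. Then*

$$\partial_j\tilde g=\pi_j,\qquad\partial_j(\tilde v_j-\tilde v_i)=\pi_jm_{ij}.$$

(c) *With $M_j=\max_im_{ij}$,*

$$\sum_j\pi_jM_j\le2\sum_j\partial_j(\tilde v_j-\tilde v_1).$$

(d) *If $cD\ge\operatorname{sp}(\xi+T0)+2$, then $\operatorname{sp}\tilde v\le2D$.*

PROOF.

(a) The map $U_0=(T+cS)/(1+c)$ is topical. So is $U=I+\hat F/(1+c)$, which is an average of the maps $x\mapsto U_0(x-y)+y$. Therefore

$$x+\frac{\tilde Fx}{1+c+\eta}=\frac{(1+c)Ux+\eta\bar x\mathbf 1}{1+c+\eta}$$

is topical and is a strict contraction in span. This gives (2.1), existence and uniqueness.

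The Jacobian of $U$ is a stochastic matrix. So $Q$ has zero row sums, off-diagonal entries at least $\eta/N$, and diagonal entries at least $-(1+c+\eta)$. By irreducibility, $(d,\gamma)\mapsto Qd-\gamma\mathbf 1$ is a bijection from $\{d:d_1=0\}\times\mathbb R$ onto $\mathbb R^N$. Smoothness follows from the implicit function theorem.

(b) With $d=\partial_j\tilde v$, differentiation of (2.3) gives $e_j+Qd=(\partial_j\tilde g)\mathbf 1$, where $e_j$ is the $j$-th unit vector. Multiplication by the equilibrium distribution gives $\partial_j\tilde g=\pi_j$. The vector $y=(d_j\mathbf 1-d)/\pi_j$ then satisfies $y_j=0$ and $(Qy)_i=-1$ for $i\ne j$. These equations characterize the mean passage times to $j$.

(c) Adding a multiple of $\mathbf 1$ to $\xi$ does not change $\tilde v$, so $\sum_j\partial_j\tilde v=0$. By (b), the number

$$\kappa=\sum_j\pi_jm_{ij}=\sum_j\partial_j(\tilde v_j-\tilde v_i)$$

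does not depend on $i$. It is Kemeny's constant. Averaging $m_{ij}\le m_{ik}+m_{kj}$ with weights $\pi_k$ gives $M_j\le\kappa+\sum_k\pi_km_{kj}$. Averaging this with weights $\pi_j$ gives $\sum_j\pi_jM_j\le2\kappa$.

(d) Suppose that $\operatorname{sp}\tilde v>2D$, with the maximum at $i$ and the minimum at $l$. By (2.1), $(F\tilde v)_i\le(T0)_i$ and $(F\tilde v)_l\ge(T0)_l$. The vector $S\tilde v-\tilde v$ vanishes at $i$ and exceeds $D$ at $l$. The last term in the definition of $\tilde F$ is nonpositive at $i$ and nonnegative at $l$. Hence

$$(\xi+T0)_l+cD-1<\tilde g\le(\xi+T0)_i+1,$$

contrary to the assumption on $c$. □

## III. THE ERROR BOUND

We use the Hardy–Littlewood maximal inequality in the following form. If $M\ge0$ is integrable on $\mathbb R$ and $\lambda>0$, then

$$\Big|\Big\{\gamma:\int_{\gamma-t}^{\gamma+t}M>\lambda t\text{ for some }t>0\Big\}\Big|\le\frac4\lambda\int M. \tag{3.1}$$

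**THEOREM 3.1.** *(Error Bound). Let $T$ be topical, assume property U, and let $D,\lambda>0$. The probability that (1.4) fails is at most $36ND\varphi/\lambda$.*

PROOF. Let $\mathcal E$ be the set of those $\xi$ for which (1.4) fails. It is open.

*Step 1: reduction to uniform perturbations.* A density $f$ as in property U is the mixture of the uniform densities on the intervals $I(u)=\{f>u\}$, with weights $|I(u)|\,du$ for $0<u<\varphi$. Under these weights the mean of $1/|I(u)|$ is at most $\varphi$. It therefore suffices to let $\xi$ be uniform on a compact box $I_1\times\dots\times I_N$, and to prove that

$$\Pr(\mathcal E)\le36D\Lambda/\lambda,\qquad\text{where }\Lambda=\sum_j1/|I_j|. \tag{3.2}$$

*Step 2: reduction to the regularized equation.* Choose $c$ so that lemma 2.1(d) applies throughout the box. Put $\tilde r(x)=\operatorname{sp}(\xi+\tilde Fx)$, and let $\mathcal E_\eta$ be the event that (1.4) fails with $\tilde r$ in place of $r$. By (2.4), every point of $\mathcal E$ belongs to $\mathcal E_\eta$ for all small $\eta$. By Fatou's lemma it suffices to prove (3.2) for $\mathcal E_\eta$.

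Since $|\tilde v_j-\tilde v_1|\le2D$ on the box, integration over $\xi_j$ gives $\mathrm E\,\partial_j(\tilde v_j-\tilde v_1)\le4D/|I_j|$. Lemma 2.1(c) now yields

$$\mathrm E\sum_j\pi_jM_j\le8D\Lambda. \tag{3.3}$$

*Step 3: choice of a reference state.* Fix $j$ and all components of $\xi$ other than $\xi_j$. As $\xi_j$ runs through $I_j$, the gain $\gamma=\tilde g$ increases strictly through an interval $J_j$, and $d\gamma=\pi_j\,d\xi_j$. Regard $M_j$ and $w=\tilde v-\tilde v_j\mathbf 1$ as functions of $\gamma\in J_j$, and put $M_j=0$ outside $J_j$. By (2.3) and lemma 2.1(b),

$$w_j(\gamma)=0,\qquad\xi_i+(\tilde Fw(\gamma))_i=\gamma\quad(i\ne j),\qquad0\le-\frac{dw_i}{d\gamma}\le M_j. \tag{3.4}$$

Put $t_0=2D/\lambda$. Let $B_j$ consist of those $\gamma\in J_j$ that lie within $t_0$ of an endpoint of $J_j$, or that satisfy $\int_{\gamma-t}^{\gamma+t}M_j>\lambda t$ for some $t>0$. This set does not depend on $\xi_j$. By (3.1),

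$$|B_j|\le2t_0+\frac4\lambda\int_{I_j}\pi_jM_j\,d\xi_j.$$

Using $\sum_j\pi_j=1$, the substitution $d\gamma=\pi_j\,d\xi_j$, and (3.3), we obtain

$$\Pr(\tilde g\in B_j\text{ for all }j)\le\sum_j\mathrm E\big[\pi_j1_{\{\tilde g\in B_j\}}\big]=\sum_j\frac{\mathrm E|B_j|}{|I_j|}\le\frac{4D\Lambda}\lambda+\frac{32D\Lambda}\lambda.$$

It remains to show that $\xi\notin\mathcal E_\eta$ whenever $\tilde g\notin B_j$ for some $j$.

*Step 4: comparison.* Fix such $\xi$ and $j$. Let $x$ satisfy $\tilde r(x)<t_0$, and normalize it by $x_j=0$. Take $t$ with $\tilde r(x)<t<t_0$. Then $\tilde g\pm t\in J_j$.

Suppose that $x-w(\tilde g-t)$ is maximal at some $i\ne j$. Then (2.1) and (3.4) give

$$\xi_i+(\tilde Fx)_i\le\tilde g-t<\tilde g-\tilde r(x),$$

which contradicts (2.2) for $\tilde F$. So the maximum is attained at $j$, where it is zero. The same argument applies to the minimum of $x-w(\tilde g+t)$. Hence

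$$w(\tilde g+t)\le x\le w(\tilde g-t).$$

Subtracting $w(\tilde g)$ and using (3.4), we find

$$\operatorname{sp}(x-\tilde v)\le\int_{\tilde g-t}^{\tilde g+t}M_j\le\lambda t.$$

Letting $t\downarrow\tilde r(x)$ gives $\operatorname{sp}(x-\tilde v)\le\lambda\tilde r(x)$.

Now let $x,x'$ have span at most $D$. If both residuals are below $t_0$, the triangle inequality gives $\operatorname{sp}(x-x')\le\lambda[\tilde r(x)+\tilde r(x')]$. Otherwise the right-hand side is at least $2D$, and the inequality is trivial. □

**EXAMPLE 1.** *(Sharpness).* In each state one may stay at no cost, or move to any other state at cost $D/2$:

$$(Tx)_i=\max\{x_i,\ \max_jx_j-D/2\}.$$

For $\xi=0$ we have $V=\{v:\operatorname{sp}v\le D/2\}$ and $n^*=N$. Now let the $\xi_i$ be independent and uniform on $[0,1/\varphi]$, with $D\varphi\ge2$. For each state $a$ define

$$x^a_a=0,\qquad x^a_i=\xi_i-\xi_a-D/2\quad(i\ne a).$$

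The components of $x^a$ lie in $[-D,0]$, and $(\xi+Tx^a-x^a)_i=\max\{\xi_i,\xi_a\}$.

Let $\xi_a$ and $\xi_b$ be the largest and second largest perturbations. Then $r(x^a)=0$, $r(x^b)=\xi_a-\xi_b$ and $\operatorname{sp}(x^a-x^b)=D$. So (1.4) fails with probability at least

$$\Pr(\xi_a-\xi_b<D/\lambda)=1-(1-D\varphi/\lambda)_+^N\ge\tfrac12\min\{1,ND\varphi/\lambda\}.$$

## IV. ITERATIVE SOLUTION OF THE FUNCTIONAL EQUATIONS

Fix $D>0$ and $0<\varepsilon<1$, and put

$$\lambda=\max\{1,\ 72ND\varphi/\varepsilon\}.$$

We consider two schemes, both started at $0$. The first is damped value iteration, which needs no knowledge of $\lambda$:

$$x^{k+1}=\tfrac12(x^k+\xi+Tx^k). \tag{4.1}$$

The second uses an anchor (cf. HALPERN [11]) and proceeds in *rounds*. A round started at $x$ performs $\lceil13\lambda\rceil$ steps of

$$y^0=x,\qquad y^{k+1}=ax+(1-a)(\xi+Ty^k),\qquad a=1/(8\lambda). \tag{4.2}$$

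Its last iterate starts the next round.

**THEOREM 4.1.** *(Uniqueness and Geometric Convergence). Let $T$ be topical and assume property U. Outside an event of probability at most $\varepsilon$, the following hold whenever $V$ contains a vector $v$ with $\operatorname{sp}v\le D$.*

(a) *$\operatorname{sp}(x-v)\le\lambda r(x)$ for all $x$ with $\operatorname{sp}(x-v)\le D$.*

(b) *$V=v+\mathbb R\mathbf 1$.*

(c) *After $k\lceil21\lambda^2\rceil$ steps of (4.1), the distance to $v$ in span is at most $2^{-k}D$.*

(d) *The same bound holds after $k$ rounds of (4.2).*

PROOF. We work in $\mathbb R^N/\mathbb R\mathbf 1$. Exclude the event of theorem 3.1 with $2D$ in place of $D$.

(a) Both $x$ and $v$ have span at most $2D$, and $r(v)=0$.

(b) Let $v'\in V$ and $d=\operatorname{sp}(v'-v)$. If $d\le D$, then $d=0$ by (a). If $d>D$, the set

$$\{x:\operatorname{sp}(x-v)\le D,\ \operatorname{sp}(x-v')\le d-D\}$$

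is nonempty, compact, convex and invariant under $\xi+T$. By Brouwer's theorem it contains a solution. That solution is at distance exactly $D$ from $v$, contrary to (a).

(c) We use the bound of COMINETTI, SOTO & VAISMAN [10]. For a nonexpansive self-map of a bounded convex subset $C$ of a normed space, $m$ averaging steps with weight $\frac12$ leave a residual of at most $2\operatorname{diam}(C)/\sqrt{\pi m}$.

Let the current distance to $v$ be $d\le D$, and let $C$ be the ball of radius $d$ about $v$. By (a), the distance $m$ steps later is at most $4\lambda d/\sqrt{\pi m}$. This is at most $d/2$ when $m\ge21\lambda^2$.

(d) Let $d=\operatorname{sp}(x-v)\le D$. The map in (4.2) preserves the ball of radius $d$ about $v$ and contracts by the factor $1-a$. Its fixed point $y$ satisfies

$$r(y)=a\operatorname{sp}(x-\xi-Ty)\le2ad.$$

By (a), $\operatorname{sp}(y-v)\le d/4$, and therefore $\operatorname{sp}(x-y)\le5d/4$. Since $(1-a)^{13\lambda}\le e^{-13/8}<1/5$, the last iterate of the round is within $d/4$ of $y$. It is thus within $d/2$ of $v$. □

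**REMARK 1.** A bound on the span requires only that states be accessible. Suppose that in a discrete-time model the perturbed rewards lie in an interval of length $R$. Suppose also that the maximizer can reach any state from any other in expected time at most $\Delta$, whatever the opponent does. Then the discounted values have span at most $\Delta R$, and the usual vanishing discount argument gives a solution of span at most $\Delta R$. Individual policies may have many subchains.

**REMARK 2.** For $0<\beta<1$, the map $x\mapsto T(\beta x+(1-\beta)\bar x\mathbf 1)$ is topical. Its solutions of (1.1) are the $\beta$-discounted values up to a constant. Theorem 4.1 therefore applies to discounted values of span at most $D$, with bounds independent of $\beta$.

To pass from approximate values to exact strategies we must exclude near-ties between decisions.

**LEMMA 4.2.** *Assume property U, and let $i\ne j$, $b\in\mathbb R$ and $\delta>0$. The probability that $V$ is a single line $v+\mathbb R\mathbf 1$ with $|v_j-v_i-b|<\delta$ is at most $4\varphi\delta$.*

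PROOF. Use (2.3) with $c=0$, and put $f=\tilde v_j-\tilde v_i$. By lemma 2.1(b), $f$ increases in $\xi_j$ and decreases in $\xi_i$.

A round trip of the chain $Q$ between $i$ and $j$ has mean duration $m_{ij}+m_{ji}$, and it contains at least one holding time in each of the two states. By the renewal reward theorem, both $\pi_i$ and $\pi_j$ are at least $1/[(1+\eta)(m_{ij}+m_{ji})]$. Hence

$$\partial_jf-\partial_if=\pi_jm_{ij}+\pi_im_{ji}\ge1/(1+\eta).$$

Integrating each derivative along its own coordinate gives

$$\Pr(|f-b|<\delta)\le(1+\eta)\,\mathrm E\big[(\partial_jf-\partial_if)1_{\{|f-b|<\delta\}}\big]\le4(1+\eta)\varphi\delta.$$

Now let $V=v+\mathbb R\mathbf 1$ with $v_1=0$. Let $\tilde v-v$ be maximal at $k$ and minimal at $l$. From (2.1) and (2.3) we get $\eta(\tilde v_k-\tilde v_l)\le2\eta^2$, so that $\operatorname{sp}(\tilde v-v)\le2\eta+\operatorname{sp}v$. Thus $\tilde v$ stays bounded as $\eta\downarrow0$. Its limit points solve (1.1), and so $\tilde v\to v$. Fatou's lemma completes the proof. □

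In a *turn-based stochastic game*, each $(Tx)_i$ has one of the forms

$$\max_{j\in K(i)}(q_{ij}+x_j),\qquad\min_{j\in K(i)}(q_{ij}+x_j),\qquad q_i+\sum_jP_{ij}x_j,$$

where $K(i)$ is now a set of successor states. Every finite game with perfect information takes this form after a chance state is inserted for each action.

**THEOREM 4.3.** *(Exact Solution of Turn-Based Games). Consider a turn-based stochastic game and assume property U. Outside an event of probability at most $2\varepsilon$, the following hold whenever $V$ contains a vector of span at most $D$.*

(a) *Let $x$ result from $\lceil\log_2(N^2\lambda)\rceil$ rounds of (4.2). The decisions that attain the maxima and minima in $Tx$ are optimal stationary strategies for the average reward in the perturbed game. They are found in $O(N^2\lambda\log(N\lambda))$ arithmetic operations.*

(b) *The transition matrix $P$ of this pair of strategies has one subchain. Let $\Pi$ be the Cesàro limit of its powers. The fundamental matrix $Z=(I-P+\Pi)^{-1}$ satisfies $\operatorname{sp}(Zb)\le\lambda\operatorname{sp}b$ for all $b$.*

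PROOF.

(a) Put $\delta=\varepsilon/(2N^3\varphi)$. The maxima and minima in $Tv$ involve at most $N^3/2$ differences $q_{ij}+v_j-q_{il}-v_l$ with $j<l$. Exclude the event of theorem 4.1. By lemma 4.2, after excluding a further event of probability at most $\varepsilon$, all these differences have modulus at least $\delta$.

By theorem 4.1(d), $\operatorname{sp}(x-v)\le D/(N^2\lambda)<\delta$. So $x$ and $v$ select the same decisions. If the maximizer uses them, then $v$ at the current state, plus the accumulated reward, minus $g$ per step, is a submartingale against every opponent. If the minimizer uses them, it is a supermartingale. Each player thus secures $g$. Finally, one evaluation of $T$ costs $O(N^2)$ operations.

(b) Near $v$ the map $T$ is affine with linear part $P$. Theorem 4.1(a) gives $\operatorname{sp}d\le\lambda\operatorname{sp}((I-P)d)$ for small $d$, and hence for all $d$. So only constant vectors satisfy $Pd=d$, and $P$ has one subchain. Now take $d=Zb$, and note that $(I-P)Zb=b-\Pi b$ with $\Pi b$ constant. □

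## V. TIME-DEPENDENT DATA: CONTRACTION IN THE MEAN

Let $T_0,T_1,\dots$ be arbitrary *convex* topical maps. For $s\le n$, let $v_{s,n}(z)$ be the value at epoch $s$ of the recursion

$$v_n=z,\qquad v_t=\xi_t+T_tv_{t+1}\quad(t<n). \tag{5.1}$$

Subscripts now denote epochs. In place of property U we assume property F.

**F:** The components of $\xi_0,\xi_1,\dots$ are all independent and integrable. Each has an absolutely continuous density $f$ with $\int(f')^2/f\le\sigma^{-2}$.

Normal perturbations of variance $\sigma^2$ qualify, and so do suitable bounded ones.

Fix $s<n$ and $A>0$, and put

$$m=n-s,\qquad\theta=\frac A{2\sigma}\sqrt{N/m}.$$

Let $\mu$ be the law of $(\xi_s,\dots,\xi_{n-1})$. We denote a point of its sample space by $\omega$.

**LEMMA 5.1.** *Let $h_t(\omega)$ be a measurable function of $\omega_{t+1},\dots,\omega_{n-1}$ with $\|h_t\|\le A/m$. Define $\omega$ by the backward recursion $\omega_t=\xi_t-h_t(\omega)$. The expectations of a function bounded by $b$ under the law of $\omega$ and under $\mu$ differ by at most $2b\theta$.*

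PROOF. For a density $f$ as in property F, the Cauchy–Schwarz inequality gives

$$1-\int\sqrt{f(y)f(y+a)}\,dy=\tfrac12\int\big(\sqrt{f(y+a)}-\sqrt{f(y)}\big)^2dy\le\frac{a^2}{8\sigma^2}.$$

Let $\alpha$ be the Hellinger affinity of the two laws. Integrating out $\omega_s,\omega_{s+1},\dots$ in this order, we obtain

$$1-\alpha\le\frac{mN(A/m)^2}{8\sigma^2}=\frac{\theta^2}2.$$

The total variation distance is at most $\sqrt{1-\alpha^2}\le\theta$. □

Next fix $z,z'$ with $\operatorname{sp}(z-z')=2\delta>0$. After adding a constant to $z'$ we may assume that $\|z-z'\|=\delta$. Let $v_t(\omega)$ and $v'_t(\omega)$ solve (5.1) with perturbations $\omega$ and terminal rewards $z$ and $z'$. Put

$$u_t(\omega)=\frac{v_t(\omega)-v'_t(\omega)}\delta,\qquad h_t=\frac Am\,u_t.$$

Then $\|u_t\|\le1$. Since $\omega_t$ cancels in the difference, $u_t$ depends only on $\omega_{t+1},\dots,\omega_{n-1}$. Lemma 5.1 therefore applies to $h$ and to $-h$.

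**LEMMA 5.2.** *For every $\omega$,*

$$v_s(\omega+h(\omega))\ge v_s(\omega)+Au_s(\omega),\qquad v_s(\omega-h(\omega))\ge v_s(\omega)-Au_s(\omega)-2\delta\mathbf 1.$$

PROOF. Convexity gives $T_t(x+b(x-x'))\ge T_tx+b(T_tx-T_tx')$ for $b\ge0$. With all quantities evaluated at $\omega$, it follows that

$$\omega_t+T_t(v_{t+1}+bu_{t+1})\ge v_t+bu_t\qquad(b\ge0).$$

By monotonicity and backward induction,

$$v_t(\omega+h(\omega))\ge v_t(\omega)+(n-t)(A/m)\,u_t(\omega).$$

For $t=s$ this is the first inequality. Exchanging $z$ and $z'$ gives $v'_s(\omega-h(\omega))\ge v'_s(\omega)-Au_s(\omega)$. The second inequality follows, because $\|v_s-v'_s\|\le\delta$ at both arguments. □

The next inequality needs no assumption on the chain structure.

**THEOREM 5.3.** *(Basic Inequality). Let the $T_t$ be convex and topical, and assume property F. Then the ratio $\rho=\operatorname{sp}(v_s-v'_s)/\operatorname{sp}(z-z')$ satisfies*

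$$\mathrm E\rho\le\frac{\mathrm E\operatorname{sp}v_s+\delta}A+\frac{5A}{2\sigma}\sqrt{N/m}. \tag{5.2}$$

PROOF. Write $\max x$ for the largest component of $x$, and put

$$\Phi=\max v_s,\qquad G^\pm=\max(v_s\pm Au_s)-\max v_s.$$

Then $|G^\pm|\le A$. Evaluating at a largest and at a smallest component of $u_s$, and using $\operatorname{sp}u_s=2\rho$, we get

$$G^++G^-\ge2A\rho-2\operatorname{sp}v_s. \tag{5.3}$$

Let $\mathrm E^\pm$ denote expectation when $\omega_t=\xi_t\mp h_t(\omega)$. Under this law $\omega\pm h(\omega)$ has law $\mu$. Lemma 5.2 therefore gives

$$\mathrm E\Phi\ge\mathrm E^+\Phi+\mathrm E^+G^+,\qquad\mathrm E\Phi\ge\mathrm E^-\Phi+\mathrm E^-G^--2\delta.$$

Adding these and applying lemma 5.1 to $G^\pm$, we find

$$\mathrm E(G^++G^-)\le2\delta+4A\theta+|\mathrm E^+\Phi+\mathrm E^-\Phi-2\mathrm E\Phi|. \tag{5.4}$$

We now show that the first-order effects of the two shifts cancel in the last term. Let

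$$\Psi_t(\omega_t,\dots,\omega_{n-1})=\mathrm E\,\Phi(\xi_s,\dots,\xi_{t-1},\omega_t,\dots,\omega_{n-1}).$$

Thus $\Psi_s=\Phi$ and $\Psi_n=\mathrm E\Phi$. Moreover $\Psi_t$ is 1-Lipschitz in $\omega_t$ for the maximum norm.

Hold $\omega_{t+1},\dots,\omega_{n-1}$ fixed and suppress them. With $\mathrm E_t$ denoting integration over $\xi_t$ alone, put

$$\Delta_t^\pm=\mathrm E_t[\Psi_t(\xi_t\mp h_t)-\Psi_t(\xi_t)].$$

Then $|\Delta_t^\pm|\le A/m$. Since $\mathrm E_t\Psi_t(\xi_t)=\Psi_{t+1}$, telescoping gives

$$\mathrm E^\pm\Phi-\mathrm E\Phi=\sum_{t=s}^{n-1}\mathrm E^\pm\Delta_t^\pm.$$

By lemma 5.1, replacing $\mathrm E^\pm$ by $\mathrm E$ on the right changes each of the two sums by at most $2A\theta$.

Furthermore, the function $\chi(y)=\Psi_t(y+h_t)-\Psi_t(y)$ is bounded by $A/m$, and

$$\Delta_t^++\Delta_t^-=\mathrm E_t[\chi(\xi_t)-\chi(\xi_t-h_t)].$$

Lemma 5.1, applied to a constant shift at the single epoch $t$, bounds the modulus of this expression by $2A\theta/m$.

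The last term of (5.4) is thus at most $6A\theta$. Together with (5.3), this gives

$$2A\,\mathrm E\rho-2\,\mathrm E\operatorname{sp}v_s\le2\delta+10A\theta,$$

which is (5.2). □

To iterate (5.2) we need control of the spans.

**B:** There are $D>0$ and an integer $L\ge1$ such that

$$\big(\mathrm E[(\operatorname{sp}v_{s,n}(z))^2]\big)^{1/2}\le D+\tfrac14\operatorname{sp}z\qquad\text{whenever }n-s\ge L\text{ or }z=0.$$

**REMARK 3.** Property B also follows from accessibility. Let each $T_t$ have the form (1.3), with rewards in an interval of length $R$, and let $\mathrm E(\operatorname{sp}\xi_t)^2\le R^2$. Suppose that from any state at any epoch, any prescribed state can be occupied $\ell$ epochs later with probability at least $p>0$ under *some* policy. Steering towards a largest component of $v_{t+\ell}$ gives

$$\operatorname{sp}v_t\le\sum_{k=t}^{t+\ell-1}(R+\operatorname{sp}\xi_k)+(1-p)\operatorname{sp}v_{t+\ell}.$$

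We also have $\operatorname{sp}v_t\le R+\operatorname{sp}\xi_t+\operatorname{sp}v_{t+1}$. By Minkowski's inequality, property B holds with $D=2\ell R/p$ and $L=\ell\lceil2/p\rceil$.

**THEOREM 5.4.** *(Contraction in the Mean). Let the $T_t$ be convex and topical, and assume properties F and B. Put*

$$m^*=\max\{L,\ \lceil10^4ND^2/\sigma^2\rceil\}.$$

*Then for all $s\le n$ and all $z,z'$,*

$$\mathrm E\operatorname{sp}\big(v_{s,n}(z)-v_{s,n}(z')\big)\le2^{-\lfloor(n-s)/m^*\rfloor}\Big(1+\frac{\max\{\operatorname{sp}z,\operatorname{sp}z'\}}{10D}\Big)\operatorname{sp}(z-z'). \tag{5.5}$$

PROOF. For $n-s<m^*$ the claim follows from nonexpansiveness, so let $n-s\ge m^*$. Put $A=10D$ and $W(x)=1+(\operatorname{sp}x)/A$.

First let $0<\operatorname{sp}(z-z')\le D$, so that $\delta\le D/2$. The last term of (5.2) is at most $1/4$. Since $\rho\le1$, property B gives

$$\mathrm E[\rho W(v_s)]\le\mathrm E\rho+\frac{\mathrm E\operatorname{sp}v_s}A\le\frac{2(D+\frac14\operatorname{sp}z)+D/2}{10D}+\frac14=\frac12W(z).$$

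In other words,

$$\mathrm E[\operatorname{sp}(v_s-v'_s)\,W(v_s)]\le\tfrac12\operatorname{sp}(z-z')\,W(z). \tag{5.6}$$

This also holds when $\operatorname{sp}(z-z')=0$.

Divide the epochs into $\lfloor(n-s)/m^*\rfloor$ blocks of length at least $m^*$. The bound $\operatorname{sp}(v_t-v'_t)\le D$ persists as $t$ decreases. We may therefore apply (5.6) to each block, conditionally on the perturbations of the later blocks. As $W\ge1$, this proves (5.5) when $\operatorname{sp}(z-z')\le D$.

In general, cut the segment from $z$ to $z'$ into pieces of span at most $D$ and add the resulting bounds. Every point of the segment has span at most $\max\{\operatorname{sp}z,\operatorname{sp}z'\}$. □

Consider now an $n$-period problem with operators of the form (1.3) and terminal reward zero. At epoch $t$, the *rolling horizon policy* with lookahead $m$ knows the perturbed data up to epoch $t+m$. It takes the first decision of an optimal plan for those epochs, with terminal reward zero.

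**COROLLARY 5.5.** *Assume properties F and B. The expected total reward of the rolling horizon policy falls short of the optimum under full knowledge of all perturbed data by at most*

$$1.1\,nD\,2^{-\lfloor m/m^*\rfloor}.$$

PROOF. Fix the perturbations. The shortfall is the expected sum of the amounts by which the chosen actions miss the maxima in $T_tv_{t+1,n}(0)$. The amount at epoch $t$ is zero if $t'=t+1+m\ge n$. Otherwise it is at most

$$\operatorname{sp}\big(v_{t+1,t'}(z)-v_{t+1,t'}(0)\big),\qquad\text{where }z=v_{t',n}(0).$$

The vector $z$ is independent of the perturbations before epoch $t'$. By (5.5) and property B, the mean of this span is at most

$$2^{-\lfloor m/m^*\rfloor}\,\mathrm E\Big[\operatorname{sp}z+\frac{(\operatorname{sp}z)^2}{10D}\Big]\le1.1\,D\,2^{-\lfloor m/m^*\rfloor}.\qquad\square$$

Without perturbations the loss need not decay geometrically in $m$. Take two states and a unit cost for moving, and let the second state pay $1/(2m+2)$ more per epoch. Started in the first state, the rolling horizon policy never moves, and for large $n$ it loses an amount of order $n/m$.

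## VI. LIMITS OF THE CONTRACTION THEOREM

**EXAMPLE 2.** *(The order $ND^2/\sigma^2$ is optimal).* Let $N$ be even, and split the states into two groups of equal size. In each state one may move to a uniformly chosen state of the same group at no cost, or of the other group at cost $D/2$. Let the perturbations be normal with mean zero and variance $\sigma^2$, where $\sigma$ is so small that $\mathrm E(\operatorname{sp}\xi_t)^2\le D^2/4$. Since $\operatorname{sp}Tx\le D/2$ for all $x$, property B holds with this $D$ and with $L=1$.

The difference $y_t$ between the two group means of $v_t$ satisfies

$$y_t=\zeta_t+\max\{-D/2,\ \min\{y_{t+1},D/2\}\},$$

where the $\zeta_t$ are independent, centered and normal, with variance $4\sigma^2/N$.

Take $z=0$, and let $z'$ equal $D/4$ on the first group and $0$ on the second. If all sums $\zeta_t+\dots+\zeta_{n-1}$ with $s\le t<n$ lie in $[-D/4,D/4]$, the truncation never acts, and $v'_s-v_s=z'-z$.

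A standard Brownian motion $(\beta_u)$ stays in $[-a,a]$ up to time $u$ with probability at least $\exp(-\pi^2u/(8a^2))$. This follows by stopping the martingale $e^{\pi^2u/(8a^2)}\cos(\pi\beta_u/(2a))$ at the exit time. Taking $a=D/4$ and $u=4(n-s)\sigma^2/N$, we obtain

$$\mathrm E\operatorname{sp}\big(v_{s,n}(z)-v_{s,n}(z')\big)\ge\exp\Big(-\frac{8\pi^2(n-s)\sigma^2}{ND^2}\Big)\operatorname{sp}(z-z').$$

So in this example the exponent in (5.5) is correct up to an absolute constant factor.

**EXAMPLE 3.** *(Convexity is needed).* Let $N=2$, and let every $T_t$ be the following operator of a finite game with perfect information:

$$(Tx)_1=\max\{\min(x_1,x_2)+\tfrac12,\ \bar x-\tfrac12\},\qquad(Tx)_2=\min\{\max(x_1,x_2)-\tfrac12,\ \bar x+\tfrac12\}.$$

Give the perturbations the density $4\cos^2(2\pi y)$ on $[-\frac14,\frac14]$. Property F holds. So does property B, because $\operatorname{sp}Tx\le1$.

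The difference $y_t$ of the two components of $v_t$ satisfies

$$y_t=\zeta_t+\max\{1-|y_{t+1}|,\,-1\},\qquad|\zeta_t|\le\tfrac12.$$

Start from $z=(1,0)$. Then $y_t$ stays in $[-1,\frac32]$ and is almost surely never zero. Each step of the recursion is therefore an isometry near the realized path. As $z'\to z$, the ratio $\rho$ tends to $1$ almost surely, and hence in the mean. This holds for every value of $n-s$, so (5.5) fails for every finite $m^*$.

A perturbation drawn once thus gives the error bound (1.4) for all games, whereas the contraction (5.5) under fresh perturbations does not extend from one decision maker to two.
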